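# Computational Limits of Categorical Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded, approximately rank-$r$ matrix of size $d_1\times d_2$ is observed at $m$ random positions through a known link with $K$ categories. We ask how accurately it can be recovered by an efficient method. The answer is a scalar function $\Phi$ of the link, evaluated at $t=r(d_1+d_2)/m$. Over the max-norm ball, a polynomial-time estimator has mean squared error at most $\Phi(64t)$. For every positive continuous link, and for large square matrices of large rank, low-degree polynomial estimators have error at least $\Phi(t/100)-o(1)$. The bounds extend to the nuclear-norm ball with one link-dependent constant. They give a dichotomy: efficient recovery from $O(r(d_1+d_2))$ observations is possible if no mixture of small inputs imitates a mixture of large inputs, and otherwise low-degree estimators have an error floor, which we determine exactly. With unlimited computation, injectivity suffices. The two conditions agree for $K=2$ and differ for $K=3$, where the gap in sample size can exceed any power of $r$.

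## I. Introduction

Ratings and survey answers are often modelled by passing the entries of a low-rank matrix through link functions $f_1,\dots,f_K$, which give the probabilities of $K$ responses. Davenport et al. [2] treated $K=2$, and Cao and Xie [1] treated general $K$. The bounds of [1] concern a constrained maximum likelihood estimator and involve derivatives of the link. Remark 2 of that paper raises the question of which links are good.

Maximizing the likelihood is a convex problem when every $\log f_k$ is concave, but the derivative conditions of [1] do not imply concavity. For $K=2$, a continuous injective link is at least monotone. For $K\ge3$, it is a curve in the simplex and can wind around itself. It is then unclear whether any efficient method works.

In this paper we answer the question for efficient estimators, using low-degree polynomials as the model for lower bounds. The deciding quantity is how much of the variance of a scalar prior is explained by one observation. The upper bound comes from an online algorithm that designs its own score function at each step. For the lower bound we turn an arbitrary prior into a bounded low-rank matrix on which the nonlinear part of the link is spectrally negligible. This construction (Lemmas 4 and 5) is the main new ingredient.

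Statistical guarantees for this problem appear in [1]–[4], with recent refinements for generalized linear models in [5], [6]. Variational inequality methods give sufficient conditions for tractable estimation with a nonconvex likelihood [7], [8]. Hardness of ordinary matrix completion is known for adversarial sampling patterns [9]. The closest work on general output channels concerns rank-one spiked matrices [10] and Gaussian single-index models [11]. Our quantity $W$, for a Gaussian prior, is the first coefficient in the generative exponent of [11]. Those papers fix the signal distribution, whereas we take the worst case over a matrix class. We know of no earlier characterization of the tractable links in this setting.

Several tools are borrowed. Online prediction of matrix entries was developed in [12], [13], and our potential comes from the $\ell_{1/2}$ regularizer of [14]. Choosing scores by minimax duality follows the idea of exploration by optimization [15]. Our separation condition resembles the existence of an oriented identification function [16]. The low-degree estimation framework is from [17], and Lemma 6 adapts the dual certificates of Sohn and Wein [18].

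Section II gives the model and the estimator, Section III the bounds, and Section IV examples. Proofs are in the appendix.

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral, Frobenius, nuclear and entrywise norms. The max-norm $\|M\|_{\max}$ is the least value of $\max_i|u_i|\max_j|v_j|$ over factorizations $M_{ij}=\langle u_i,v_j\rangle$. It is submultiplicative under entrywise and Kronecker products, and repeating or deleting rows or columns does not increase it. It also satisfies [19]
$$\|M\|_*/\sqrt{d_1d_2}\le\|M\|_{\max}\le\sqrt{\operatorname{rank}M}\,\|M\|_\infty .$$
Scalar functions act on matrices entrywise.

## II. Formulation

We rescale the entry bound $\alpha$ of [1] to one. A *link* is a map $f=(f_1,\dots,f_K)$ from $[-1,1]$ to the probability simplex. The responses $Y_{ij}$ are independent, with $\mathbb P(Y_{ij}=k)=f_k(M_{ij})$. They are observed on a set $\Omega$ that contains each position independently with probability $p=m/(d_1d_2)$. For $r\ge1$, put
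$$d=d_1+d_2,\qquad t=\frac{rd}{m},\qquad \mathcal R(\widehat M,M)=\frac{\mathbb E\|\widehat M-M\|_F^2}{d_1d_2}.$$
Among matrices with $\|M\|_\infty\le1$, define $\mathcal S_{\rm rank}\subset\mathcal S_{\max}\subset\mathcal S$ by the respective conditions
$$\operatorname{rank}M\le r,\qquad \|M\|_{\max}\le\sqrt r,\qquad \|M\|_*\le\sqrt{rd_1d_2}.$$

A link is *regular* if every $f_k$ is continuous and positive. In that case $\Lambda=\max_{k,x,y}f_k(x)/f_k(y)$ is finite. The assumption $|f_k'|/f_k\le L_\alpha$ of [1] gives regularity, with $\Lambda\le e^{2L_\alpha}$.

A link is *ordered* if
$$\operatorname{conv}f([-1,x))\cap\operatorname{conv}f((x,1])=\emptyset\qquad\text{for all }x\in(-1,1).$$

A *prior* is a finitely supported distribution $\mu$ on $[-1,1]$. Let $X\sim\mu$ and $Y\sim f(X)$, and write $\bar x=\mathbb EX$ and $\bar f_k=\mathbb Ef_k(X)$. Define
$$V(\mu)=\operatorname{Var}X,\qquad W(\mu)=\operatorname{Var}\mathbb E[X\mid Y]=\sum_{k:\bar f_k>0}\frac{\operatorname{Cov}(X,f_k(X))^2}{\bar f_k}.$$
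Our bounds are stated in terms of
$$\Phi(t)=\sup\big\{\theta_1V(\mu_1)+\theta_2V(\mu_2):\ \theta_1W(\mu_1)+\theta_2W(\mu_2)\le t\big\},$$
where $\mu_1,\mu_2$ are priors and $\theta_1,\theta_2\ge0$ sum to one. Thus $\Phi(t)$ is the largest average variance of which one observation explains at most $t$. We also put
$$\Delta(\lambda)=\sup_\mu\,[V(\mu)-\lambda W(\mu)]\ge0 .$$

**The estimator.** Call $(\hat x,s)\in[-1,1]\times[-4\lambda,4\lambda]^K$ *admissible for* $(x,\lambda)$ if
$$(\hat x-z)^2\le\Delta(\lambda)+\sum_kf_k(z)\Big[(z-x)s_k-\frac{s_k^2}{4\lambda}\Big]\qquad\text{for all }z\in[-1,1].\tag{1}$$
These constraints are convex in $(\hat x,s)$ for every link.

The algorithm has two versions. For $\mathcal S_{\max}$, let $\mathcal C$ be the diagonal $d\times d$ matrices and $\zeta=\sqrt r$. For $\mathcal S$, let $\mathcal C$ be the multiples of the identity and $\zeta=2\sqrt{rd_1d_2}/d$.

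Fix $\lambda>0$ and put $\eta=\zeta/(32r\lambda)$. Write $j'=d_1+j$ and $F_{ij}=\mathbf e_i\mathbf e_{j'}^T+\mathbf e_{j'}\mathbf e_i^T$. The state is a symmetric matrix $L$, initially zero. A position $(i,j)$ is processed as follows.

1. Find the minimizer $C$ in
$$\phi(L)=\min_{C\in\mathcal C,\ C\succ L}\operatorname{tr}\big[C+(C-L)^{-1}\big].$$
Put $R=(C-L)^{-1}$ and $Q=R^2$ (matrix inverse and matrix square).
2. Compute $x_{ij}=\zeta Q_{ij'}$ and
$$\kappa_{ij}=\zeta(Q_{ii}R_{j'j'}+Q_{j'j'}R_{ii})+2\sqrt{R_{ii}R_{j'j'}},\qquad \lambda_{ij}=\min\Big\{\lambda,\frac1{8\eta\kappa_{ij}}\Big\}.$$
3. Choose $(\hat x,s)$ admissible for $(x_{ij},\lambda_{ij})$, and predict $\hat x$.
4. Read $Y_{ij}$ and add $\eta s_{Y_{ij}}F_{ij}$ to $L$.

To estimate the entry at a position $e$, let $N=\lfloor|\Omega\setminus\{e\}|/2\rfloor+1$ and draw $l$ uniformly from $\{1,\dots,N\}$. Process a uniformly random sequence of $l-1$ distinct positions of $\Omega\setminus\{e\}$. Then let $\widehat M_e$ be the prediction at $e$.

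## III. Performance bounds

The upper bound rests on three lemmas.

**Lemma 1.** For $t>0$, $\Phi(t)=\min_{\lambda\ge0}[\Delta(\lambda)+\lambda t]$. If $f$ is regular, then
$$\lim_{t\downarrow0}\Phi(t)=\Phi(0)=\max\{V(\mu):W(\mu)=0\},$$
and $\Phi(0)=0$ if and only if $f$ is ordered.

**Lemma 2.** An admissible pair exists for every link, every $x\in\mathbb R$ and every $\lambda>0$.

**Lemma 3.** Let $M$ belong to the class of the version being run. Process positions $e_1,\dots,e_N$, and let $s^{(l)}$ be the score used in the $l$th update. Then
$$\sum_{l=1}^N\Big[(M_{e_l}-x_{e_l})s^{(l)}-\frac{(s^{(l)})^2}{4\lambda_{e_l}}\Big]\le32\lambda rd .$$
In the version for $\mathcal S_{\max}$, always $\lambda_{ij}=\lambda$. In the version for $\mathcal S$, the average of $8\eta\kappa_{ij}$ over all positions is always at most $3/(2\lambda)$.

**Theorem 1 (Upper bound).** For every link and all $d_1,d_2,r,m$, a suitable $\lambda$ gives
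$$\sup_{M\in\mathcal S_{\max}}\mathcal R(\widehat M,M)\le\Phi(64t).$$
If $f$ is regular and $0<\varepsilon\le1$, a suitable $\lambda$ gives
$$\sup_{M\in\mathcal S}\mathcal R(\widehat M,M)\le(1+\varepsilon)\,\Phi(192\Lambda t/\varepsilon).$$
The choice of $\lambda$ depends only on $f,t,\varepsilon$, and $\lambda=0$ stands for $\widehat M=0$.

**Remark 1.** The estimator solves polynomially many convex programs, which we treat as solved exactly. Step 1 is a semidefinite program that does not involve the link. Step 3 has $K+1$ variables and need only be solved for $|x|\le1$. An additive error in (1) adds the same amount to the risk. For a Lipschitz link it therefore suffices to impose (1) on a grid of polynomial size. For a continuous link, at fixed $t$ and accuracy, a fixed piecewise linear approximation suffices.

We turn to the lower bound. An estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in the indicators $\mathbb I[(i,j)\in\Omega,\,Y_{ij}=k]$. Failure at degrees well above $\log d$ is standard evidence of computational hardness [17], [18].

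Call a prior *simple* if it has rational atoms, dyadic weights and positive variance. Let $\mathcal H$ be the space of mean-zero functions in $L^2(\mu)$. For $v\in\mathcal H$, put $a(v)=\langle v,x-\bar x\rangle$, and let $\gamma(v)$ be the component of $v$ orthogonal to the function $x-\bar x$.

A *realization* of $\mu$ is a function $P$ on some $G=\mathbb F_2^g$ such that $P(z)\sim\mu$ for uniform $z$. With $\chi_c(z)=(-1)^{c\cdot z}$, define $v_c\in\mathcal H$ for $c\ne0$ by
$$\langle v_c,h\rangle=\widehat{h\circ P}(c)=\mathbb E_z[h(P(z))\chi_c(z)]\qquad(h\in\mathcal H).$$
In particular, $a(v_c)=\widehat P(c)$.

**Lemma 4.** Every simple prior has, for every $\varepsilon>0$, a realization with
$$\sum_{c\ne0:\ \widehat P(c)\ne0}\|\gamma(v_c)\|^2<\varepsilon .$$

In words, on the Fourier support of $P$, every function of $P$ nearly agrees with its linear regression on $P$.

A *pattern* for $\mu$ is a matrix $B$ in which every row and every column has empirical distribution $\mu$. Let $|B|$ be its number of entries. For a regular link, put
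$$A_k=\frac{f_k(B)/\bar f_k-1}{\sqrt{|B|}},\qquad \beta(B)=\max\Big\{\Big\|\sum_k\bar f_kA_kA_k^T\Big\|,\ \Big\|\sum_k\bar f_kA_k^TA_k\Big\|\Big\}.$$

**Lemma 5.** Let $f$ be regular, $\mu$ simple and $\varepsilon>0$. There is a constant $C$ such that, for every $\rho\ge C$, some pattern $B$ for $\mu$ satisfies $|B|\le\rho^C$, $\beta(B)\le1/\rho$, and
$$\operatorname{rank}(B-\bar x)\le\frac{2\rho(W(\mu)+\varepsilon)}{V(\mu)},\qquad\|B-\bar x\|_{\max}^2\le2\rho(W(\mu)+\varepsilon).$$

The next lemma is a bound of Kesten–Stigum type. A matrix is *sampled from $B$* if $M_{ij}=B(a_i,b_j)$, where the labels $a_i$ and $b_j$ are independent uniform row and column indices of $B$.

**Lemma 6.** Let $f$ be regular, and let $M$ be an $n\times n$ matrix sampled from a pattern $B$ for $\mu$. Suppose that $D\ge1$ and
$$p\le\tfrac12,\qquad 2pn\,\beta(B)\le1,\qquad(2\Lambda|B|D)^{23}\le\sqrt n .$$
Then every estimator of degree $D$ satisfies $\mathbb E(\widehat M_{ij}-M_{ij})^2\ge V(\mu)-2/\sqrt n$ at every position.

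**Theorem 2 (Lower bound).** Fix a regular link and $t,\varepsilon>0$. There are $r_0,\delta>0$ with the following property. Let $d_1=d_2=n$, $r_0\le r\le n^\delta$ and $m=rd/t$. Then every estimator of degree at most $n^\delta$ satisfies
$$\sup_{M\in\mathcal S_{\max}}\mathcal R(\widehat M,M)\ge\Phi(t/100)-\varepsilon,\qquad \sup_{M\in\mathcal S_{\rm rank}}\mathcal R(\widehat M,M)\ge\Phi(0)-\varepsilon .$$

**Remark 2.** On $\mathcal S_{\max}$, the sample sizes that Theorems 1 and 2 give for a target error differ by an absolute factor, independent of $K$ and of the link. On $\mathcal S$, the factor also involves $\Lambda$.

**Theorem 3 (Dichotomy).** Let $f$ be regular and injective, and let $\varepsilon>0$. There is $C=C(f,\varepsilon)$ such that the following hold.

(a) If $m\ge Crd$, some estimator has risk at most $\varepsilon$ on $\mathcal S$.

(b) If $m\ge Crd$, a polynomial-time estimator has risk at most $\Phi(0)+\varepsilon$ on $\mathcal S$. If $f$ is ordered, then $\Phi(0)=0$.

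(c) If $f$ is not ordered, then $\Phi(0)>0$. However large the fixed ratio $m/(rd)$ is, in the regime of Theorem 2 every estimator of degree $n^\delta$ has worst-case risk at least $\Phi(0)-\varepsilon$, even on $\mathcal S_{\rm rank}$.

## IV. Examples

Suppose some score $h(Y)\in[-1,1]$ has a mean that increases in $x$ with slope at least $1/\sigma$. Then $V/\sigma\le\operatorname{Cov}(X,h(Y))\le\sqrt W$, so $\Phi(t)\le\sigma\sqrt t$. This covers every nonconstant multinomial logistic link, and gives the rate $\sqrt{rd/m}$ of [1]. For the binary link $f_1(x)=(1+x/\sigma)/2$ with $\sigma>1$, symmetric priors show that $\Phi(t)=\min\{1,\sigma\sqrt t\}$.

For $K=2$, every continuous injective link is ordered, so case (c) never occurs. For $K=3$, a circular arc is ordered even if it nearly closes up, although no fixed score is then monotone along it. A spiral whose inner end lies in the convex hull of a later turn is not ordered. The cost of not being ordered can be any power of the rank.

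**Proposition 1.** For every $b\ge1$ there are $r_0,\delta>0$ and a smooth, positive, injective link with $K=3$ and nowhere vanishing derivative for which the following holds. If $d_1=d_2=n$, $r_0\le r\le n^\delta$ and $m\le r^bd$, then every estimator of degree $n^\delta$ has risk at least $1/4$ on some $M\in\mathcal S_{\rm rank}$.

This link meets both derivative assumptions of [1]. By Theorem 3(a), $O(rd)$ observations suffice for it when computation is unlimited.

## V. Discussions

Derivatives of the link do not determine whether categorical matrix completion is tractable. The relevant property is global, and $\Phi$ measures it.

The results have three limitations. First, the lower bound is unconditional for low-degree polynomials, but it is only evidence about all polynomial-time algorithms, and we do not claim that our estimator has low degree. Second, the lower bound concerns square matrices, and $r_0$ may be very large. Third, for a general unordered link we prove only that $m/(rd)$ must diverge. Determining the power of $r$ that each such link requires remains open.

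## Appendix: Proofs

### Proof of Lemma 1

Allowing more than two priors does not change $\Phi$, because the weights solve a linear program with two constraints. Hence $\Phi$ is concave and nondecreasing.

Clearly $\Phi(t)\le\Delta(\lambda)+\lambda t$ for all $\lambda\ge0$. If $\lambda$ is a supergradient of $\Phi$ at $t$, every prior satisfies $V\le\Phi(W)\le\Phi(t)+\lambda(W-t)$. This gives equality.

For regular $f$, both $V$ and $W$ are continuous functions of the vector $\mathbb E(X,X^2,f(X),Xf(X))$. That vector ranges over the convex hull of a compact curve, which is compact. A maximizer in $\Delta(\lambda)$ has $W\le1/\lambda$. Passing to a limit point gives $\limsup_{\lambda\to\infty}\Delta(\lambda)\le\Phi(0)$, so $\Phi$ is continuous at zero.

Let $\mu$ have mean $x$. Then $W(\mu)=0$ exactly when $\mathbb E[(X-x)f(X)]=0$. If also $V(\mu)>0$, the positive and negative parts of $(z-x)\mu(dz)$ have the same nonzero mass. Normalizing them gives a common point of the two convex hulls.

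Conversely, suppose that priors $\nu_-$ on $[-1,x)$ and $\nu_+$ on $(x,1]$ give the same mean of $f$. The prior proportional to $(\nu_-+\nu_+)(dz)/|z-x|$ has mean $x$, $V>0$ and $W=0$. ∎

### Proof of Lemma 2

First let $|x|\le1$. If $|x|=1$, add the constraints $xs_k\le0$ to the domain of $(\hat x,s)$. For each $z$, the function
$$\psi_z(\hat x,s)=(\hat x-z)^2-\sum_kf_k(z)\big[(z-x)s_k-s_k^2/(4\lambda)\big]$$
is continuous and convex on this compact convex domain.

Given a prior, take $\hat x=\bar x$ and $s_k=2\lambda(\mathbb E[X\mid Y=k]-x)$, with $s_k=0$ if $\bar f_k=0$. This pair lies in the domain, and
$$\mathbb E\psi_X=V-\lambda\,\mathbb E(\mathbb E[X\mid Y]-x)^2\le V-\lambda W\le\Delta(\lambda).$$
By the minimax theorem, any finitely many of the constraints $\psi_z\le\Delta(\lambda)$ can be met simultaneously. By compactness, all of them can.

For $|x|>1$, use the pair found for $\operatorname{sign}x$. The sign constraints ensure that the right side of (1) does not decrease. ∎

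### Proof of Lemma 3

The matrix $L$ always has zero diagonal. The objective in Step 1 is therefore $\operatorname{tr}[(C-L)+(C-L)^{-1}]$. It has an interior minimizer, whose diagonal is positive, and $\phi(0)=2d$.

In the diagonal version, stationarity gives $Q_{aa}=1$ for all $a$, so $R_{aa}\le1$. Hence $\kappa_{ij}\le4\sqrt r$ and $8\eta\kappa_{ij}\le1/\lambda$.

In the scalar version, stationarity gives $\operatorname{tr}Q=d$, so $\operatorname{tr}R\le d$. By Cauchy–Schwarz, the average of $\kappa_{ij}$ is at most
$$\frac{\zeta d^2}{d_1d_2}+\frac d{\sqrt{d_1d_2}}\le\frac{6r}\zeta .$$
This proves the last two assertions.

Now consider one update, with score $s$ and $F=F_{ij}$. The matrix $E=\eta sR^{1/2}FR^{1/2}$ satisfies
$$\|E\|\le2\eta|s|\sqrt{R_{ii}R_{j'j'}}\le4\eta\lambda_{ij}\kappa_{ij}\le\tfrac12 .$$
So the old $C$ remains feasible, and $(I-E)^{-1}\preceq I+E+2E^2$. It follows that
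$$\phi(L+\eta sF)-\phi(L)\le\eta s\operatorname{tr}(QF)+2\eta^2s^2\operatorname{tr}(QFRF).$$
Here $\operatorname{tr}(QF)=2Q_{ij'}$. Since $Q$ and $R$ are positive definite,
$$\operatorname{tr}(QFRF)=Q_{ii}R_{j'j'}+Q_{j'j'}R_{ii}+2Q_{ij'}R_{ij'}\le2\kappa_{ij}/\zeta .$$
Therefore
$$\frac\zeta{2\eta}\big[\phi(L+\eta sF)-\phi(L)\big]\le sx_{ij}+2\eta\kappa_{ij}s^2\le sx_{ij}+\frac{s^2}{4\lambda_{ij}}.\tag{2}$$

There is a Gram matrix $Z\succeq0$ with $Z_{ij'}=M_{ij}$. For $M\in\mathcal S_{\max}$ we can take $Z_{aa}\le\zeta$. For $M\in\mathcal S$, the singular value decomposition gives $\operatorname{tr}Z=2\|M\|_*\le\zeta d$. In either case the final state satisfies
$$2\eta\sum_ls^{(l)}M_{e_l}=\langle Z,L\rangle\le\langle Z,C\rangle\le\zeta\operatorname{tr}C\le\zeta\phi(L).$$
Sum (2) over the updates and use $\zeta\phi(0)/(2\eta)=32\lambda rd$. ∎

### Proof of Lemma 4

Identify $v$ with $-v$ in $\mathcal H$, and disregard mass at zero. To a realization $P$ and a scale $\sigma>0$, attach the measure
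$$\nu_{P,\sigma}=\sigma^2\sum_{c\ne0}\delta_{v_c/\sigma}.$$
Call $\nu$ *attainable* if it is a limit of such measures, all supported on one finite set. By Parseval's identity, every attainable measure satisfies
$$\int a(v)^2\,d\nu=V(\mu),\qquad\int a(v)\gamma(v)\,d\nu=0.\tag{3}$$
Call $v$ *active* if $a(v)\neq0$. The *cost* of $\nu$ is the integral of $\|\gamma(v)\|^2$ over the active vectors. The cost of $\nu_{P,\sigma}$ is the sum in the lemma, so it suffices to find attainable measures of arbitrarily small cost.

*Step 1: a move.* We claim that if $\nu$ is attainable, $u,v\ne0$ and $\nu\ge\tau(\delta_u+\delta_v)$, then
$$\nu-\tau(\delta_u+\delta_v)+\tfrac\tau2(\delta_{u+v}+\delta_{u-v})\tag{4}$$
is attainable. The case $u=v$ is allowed.

The realization $(z_0,z_1,y)\mapsto P(z_y)$, with $y\in\{0,1\}$, replaces each $v_c$ by four vectors $\pm v_c/2$. It gives the same measure at scale $\sigma/2$. We may therefore approximate $\nu$ by measures $\nu_{P,\sigma}$ with $\sigma\to0$. In each, choose $J$ disjoint pairs of frequencies $(c_j,c_j')$ with
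$$v_{c_j}=\pm\sigma u,\qquad v_{c'_j}=\pm\sigma v,\qquad J\sigma^2\to\tau .$$

Associate with $c\neq0$ the linear form $\ell_c=\sum_ic_i\Theta_i$ in $\mathbb F_2[\Theta_1,\dots,\Theta_g]$. Distinct frequencies give distinct irreducible polynomials. Let $N$ be a power of two. For $y\in\mathcal Y=\{0,\dots,N-1\}^J$, put
$$\pi_y=\prod_{j=1}^J\ell_{c_j}^{\,y_j}\,\ell_{c'_j}^{\,N-1-y_j}.$$
Identify $\mathcal Y$ with a binary vector space by any bijection. Let $\xi$ range over the linear functionals on homogeneous polynomials of degree $J(N-1)+1$, and define
$$P'(\xi,y)=P\big(\xi(\Theta_1\pi_y),\dots,\xi(\Theta_g\pi_y)\big).$$
For each $y$, the polynomials $\Theta_i\pi_y$ are linearly independent. So the argument of $P$ is uniform, and $P'$ realizes $\mu$.

For $h\in\mathcal H$ we have $h\circ P'=\sum_{c\ne0}\langle v_c,h\rangle(-1)^{\xi(\ell_c\pi_y)}$. A frequency of $P'$ consists of a polynomial $\pi$ and a character $\chi_b$ of $\mathcal Y$, and its vector is
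$$v'_{\pi,b}=\frac1{|\mathcal Y|}\sum_{(c,y):\ \ell_c\pi_y=\pi}\chi_b(y)\,v_c .$$
By unique factorization, the only coincidences among the $\ell_c\pi_y$ are
$$\ell_{c_j}\pi_y=\ell_{c'_j}\pi_{y+\mathbf e_j}\qquad(y_j<N-1).$$
A polynomial arising from a single $(c,y)$ contributes $|\mathcal Y|$ vectors $\pm v_c/|\mathcal Y|$. A coincidence involves two different points of $\mathcal Y$, which half of the characters separate. It therefore contributes $|\mathcal Y|/2$ vectors $\pm\sigma(u+v)/|\mathcal Y|$ and equally many vectors $\pm\sigma(u-v)/|\mathcal Y|$.

There are $J|\mathcal Y|(1-1/N)$ coincidences. Hence $\nu_{P',\sigma/|\mathcal Y|}$ is obtained from $\nu_{P,\sigma}$ by the move (4), with $J\sigma^2(1-1/N)$ in place of $\tau$. Letting $N\to\infty$ along the approximating sequence proves the claim.

Taking $u=v$ lets us *double* an atom, that is, move it from $u$ to $2u$ and divide its mass by four.

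*Step 2: equalizing $|a|$.* A realization exists because the weights are dyadic. Since the atoms are rational, we can choose $\sigma$ so that $a$ is integer-valued on the support of $\nu=\nu_{P,\sigma}$. Moves preserve this property.

Let $o$ be the largest odd part of $|a(v)|$ among active atoms. Call the active atoms with odd part $o$ *high*, and the other active atoms *low*. If both kinds are present, perform the following round. Double atoms until all active values of $a$ contain the same power of two. Then apply moves to high–low pairs until the high mass, or the low mass present at the start of the round, is used up.

Combining odd parts $o$ and $o'<o$ produces active vectors with odd part at most $(o+o')/2<o$. So all outputs are low. If high mass remains after the round, then $\int_{\rm low}a^2\,d\nu$ has at least doubled. Indeed, moves preserve $\int a^2d\nu$, and each low atom was combined with an equal mass of larger $|a|$. By (3), the high mass disappears after finitely many rounds.

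The largest odd part has now decreased. Repeating the argument, and doubling at the end, we reach an attainable measure in which all active atoms have the same $|a|$.

*Step 3: averaging.* Choose signs so that all active atoms have the same $a>0$. Write the active part as $w\bar\nu$, where $\bar\nu$ is a probability measure. By (3), $\gamma$ has mean zero under $\bar\nu$.

Apply (4) to every ordered pair $(u,v)$ of active atoms, with $\tau=w\bar\nu(u)\bar\nu(v)/2$. This uses exactly the active mass. The differences $u-v$ are inactive. The sums again have a common value of $a$, and their cost is
$$\frac w4\iint\|\gamma(u)+\gamma(v)\|^2\,d\bar\nu\,d\bar\nu=\frac w2\int\|\gamma\|^2\,d\bar\nu .$$
The cost has been halved. Iterating proves the lemma. ∎

### Proof of Lemma 5

Let $P$ be a realization on $G$, and let $H_1,\dots,H_N$ be subgroups of $G$. Index rows by $(z,y)\in G\times\mathbb F_2^N$ and columns by $(z',h)\in G\times\prod_iH_i$. Define
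$$Z=z+z'+\sum_iy_ih_i,\qquad B=P(Z).$$
Every row and column of $Z$ is uniform on $G$, so $B$ is a pattern for $\mu$.

Let $w(c)$ count the indices $i$ for which $\chi_c$ is nontrivial on $H_i$. The matrix $\chi_c(Z)$ is the Kronecker product of the rank-one matrix $\chi_c(z)\chi_c(z')$ and the $2\times|H_i|$ matrices $\chi_c(h_i)^{y_i}$. Of the latter, $w(c)$ have two orthogonal rows and the rest are all ones.

Consequently $\chi_c(Z)$ has rank $2^{w(c)}$ and max-norm at most $2^{w(c)/2}$. All its nonzero singular values equal $\sqrt{|B|}\,2^{-w(c)/2}$. Because of the first factor, different frequencies have orthogonal row spaces and orthogonal column spaces.

Put $T=\{c\ne0:\widehat P(c)\ne0\}$ and
$$q_c=\sum_k\widehat{f_k\circ P}(c)^2/\bar f_k=\mathbb E\big(\mathbb E[v_c(X)\mid Y]\big)^2 .$$
Fourier expansion of $A_k$ and $B$ gives
$$\beta(B)=\max_{c\ne0}q_c2^{-w(c)},\qquad\operatorname{rank}(B-\bar x)=\sum_{c\in T}2^{w(c)}.\tag{5}$$
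It also gives
$$\|B-\bar x\|_{\max}^2\le\Big(\sum_{c\in T}|\widehat P(c)|2^{w(c)/2}\Big)^2\le V\sum_{c\in T}2^{w(c)}.\tag{6}$$

We have $v_c=\widehat P(c)(x-\bar x)/V+\gamma(v_c)$, and conditional expectation is a contraction. Therefore
$$\Big(\sum_{c\in T}q_c\Big)^{1/2}\le\sqrt{W/V}+\Big(\sum_{c\in T}\|\gamma(v_c)\|^2\Big)^{1/2}.$$
By Lemma 4 we can fix $P$, and numbers $q'_c>q_c$ for all $c\ne0$, such that $\sum_Tq'_c\le(W+\varepsilon)/V$.

Let $w_c=\lceil\log_2(\rho q'_c)\rceil$ and $N=\max_cw_c$. The sum $\sum_c(N-w_c)$ is bounded as $\rho\to\infty$, so it is at most $N$ for large $\rho$. For each $c\ne0$, take $N-w_c$ of the subgroups to be $\ker\chi_c$. Take the remaining subgroups to be $G$.

The only nontrivial character that is trivial on $\ker\chi_c$ is $\chi_c$. Hence $w(c)=w_c$, and $\rho q'_c\le2^{w(c)}\le2\rho q'_c$. Now (5) and (6) give the bounds on $\beta$, the rank and the max-norm. Finally, $|B|\le|G|^2(2|G|)^N$, which is polynomial in $\rho$. ∎

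### Proof of Lemma 6

Fix a position $(i_0,j_0)$ and put $x=M_{i_0j_0}-\bar x$, so that $\mathbb Ex^2=V$. Regard $Y$ as defined at all positions, independently of the indicators $\omega_e=\mathbb I[e\in\Omega]$.

*Step 1: a dual certificate.* For sets of positions $S$ and $T$, define
$$g_T=\mathbb E[x\mid Y_T],\qquad w_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}g_T,\qquad U=\sum_{|S|\le D}w_S\prod_{e\in S}\frac{\omega_e-p}{1-p}.$$
A polynomial $\hat x$ of degree $D$ is a linear combination of terms $\psi=\varphi(Y_T)\prod_{e\in T}\omega_e$ with $|T|\le D$. Averaging over $\omega$ and using $\sum_{S\subseteq T}w_S=g_T$, we get
$$\mathbb E[U\psi]=p^{|T|}\,\mathbb E[g_T\varphi(Y_T)]=\mathbb E[x\psi].$$
Thus $\mathbb E[x\hat x]=\mathbb E[U\hat x]$, and
$$\mathbb E(\hat x-x)^2\ge V-\mathbb EU^2,\qquad \mathbb EU^2=\sum_{|S|\le D}\Big(\frac p{1-p}\Big)^{|S|}\mathbb Ew_S^2.\tag{7}$$

*Step 2: the sets that contribute.* View positions as edges between rows and columns, and call $i_0$ and $j_0$ the *terminals*. Since $B$ is a pattern, we have three facts.

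- If $T$ misses a terminal, then $g_T=0$.
- Deleting an edge at a nonterminal leaf does not change $g_T$. Indeed, averaging its likelihood over the label of the leaf gives the constant $\bar f_{Y_e}$.
- Edges in a component without a terminal do not affect $g_T$.

So $w_S=0$ unless $S$ meets both terminals, has no nonterminal leaf, and has a terminal in every component.

For such $S$, let $\ell$ be $|S|$ minus the number of its nonterminal vertices. Then
$$2\ell=\deg i_0+\deg j_0+\sum_{v\text{ nonterminal}}(\deg v-2).$$
Hence $1\le\ell\le D$, and the number $s$ of nonterminal vertices of degree at least three is at most $2\ell-2$. Call these vertices and the terminals *junctions*. The edges of $S$ split into $h=\ell+s\le3\ell$ paths between junctions. Their interiors are disjoint, and the two ends of a path may coincide.

*Step 3: bounding $w_S$.* For fixed $Y_S$, average the product of $f_{Y_e}(M_e)/\bar f_{Y_e}$ along path $j$ over the interior labels. Call the result $1+\delta_j$. It is a function of the two end labels.

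This function lies in $[1/\Lambda,\Lambda]$, because the first factor does and the product of the others has mean one. Every $A_k$ has zero row and column sums. So $\delta_j$ is an entry of an alternating product $A_{k_1}A_{k_2}^T\cdots$ or $A_{k_1}^TA_{k_2}\cdots$, multiplied by a number at most $|B|$. Here $k_1,k_2,\dots$ are the responses along the path.

Let $\mathbb E_0$ denote expectation when the responses are independent with law $\bar f$. Removing one factor at a time from the squared Frobenius norm of the product gives
$$\mathbb E_0\|\delta_j\|_\infty^2\le|B|^3\,\beta(B)^{\text{length of path }j}.\tag{8}$$

For $\theta\in[0,1]^h$, let $\langle\cdot\rangle_\theta$ be the normalized average over junction labels with weight $\prod_j(1+\theta_j\delta_j)$. By deleting leaves, we see that incomplete paths do not affect $g_T$. Bayes' rule therefore gives $g_T=\langle x\rangle_\theta$, where $\theta_j$ indicates whether $T$ contains all of path $j$. In $w_S$, the signs attached to the proper subsets of a path sum to $-1$. Hence
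$$w_S=\sum_{\theta\in\{0,1\}^h}(-1)^{h-\sum_j\theta_j}\langle x\rangle_\theta=\int_{[0,1]^h}\partial_1\cdots\partial_h\langle x\rangle_\theta\,d\theta .$$

Put $\xi_j=\delta_j/(1+\theta_j\delta_j)$, so that $|\xi_j|\le\Lambda\|\delta_j\|_\infty$. If $\varphi$ does not depend on $\theta_j$, then
$$\partial_j\langle\varphi\rangle=\langle\varphi\xi_j\rangle-\langle\varphi\rangle\langle\xi_j\rangle .$$
The mixed derivative is thus a sum of at most $2^hh!$ products of averages. Each product contains $x$ and every $\xi_j$ exactly once. Since $|x|\le2$ and $h\le D$,
$$|w_S|\le2(2D\Lambda)^h\prod_j\|\delta_j\|_\infty .$$
The true law of $Y_S$ has density at most $\Lambda^h$ relative to the independent law, under which the $\delta_j$ are independent. With (8), this gives
$$\mathbb Ew_S^2\le4(2\Lambda|B|D)^{9\ell}\beta(B)^{|S|}.$$

*Step 4: counting.* Given $\ell$, choose $s$, the side (row or column) of each nonterminal junction, and the ends and lengths of the paths. The number of choices is at most
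$$2\ell\cdot4^\ell\cdot(2\ell)^{6\ell}\cdot D^{3\ell}\le(2D)^{12\ell}.$$
These choices determine $|S|$. The nonterminal vertices can then be named in at most $n^{|S|-\ell}$ ways. Since $pn\beta(B)/(1-p)\le1$, we obtain
$$\mathbb EU^2\le\sum_{\ell\ge1}\Big(\frac{(2\Lambda|B|D)^{23}}n\Big)^\ell\le\frac2{\sqrt n}.$$
Substituting in (7) completes the proof. ∎

### Proof of Theorem 1

Choose the target $e$ uniformly, and condition on $|\Omega\setminus\{e\}|$, which determines $N$. Given $l$, the processed positions followed by $e$ form a uniform sequence of $l$ distinct positions. The conditional risk is therefore the expected average squared prediction error along a uniform sequence $e_1,\dots,e_N$ of distinct positions.

Given the past and $e_l$, the response $Y_{e_l}$ has law $f(M_{e_l})$. Apply (1) with $z=M_{e_l}$, take expectations, and use Lemma 3. The conditional risk is at most
$$\frac1N\sum_{l=1}^N\mathbb E\Delta(\lambda_{e_l})+\frac{32\lambda rd}N.\tag{9}$$
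Since $|\Omega\setminus\{e\}|$ is binomial with parameters $d_1d_2-1$ and $p$,
$$\mathbb E\frac1N\le\mathbb E\frac2{|\Omega\setminus\{e\}|+1}\le\frac2m .$$

On $\mathcal S_{\max}$ the risk is thus at most $\Delta(\lambda)+64\lambda t$. By Lemma 1, the best $\lambda$ gives $\Phi(64t)$. If that $\lambda$ is zero, the bound equals $\Delta(0)=1$ and $\widehat M=0$ suffices.

For $\mathcal S$, let $\lambda_*$ attain the minimum in Lemma 1 at $192\Lambda t/\varepsilon$. Again we may assume $\lambda_*>0$. We claim that, for all $\lambda'>0$,
$$\Delta(\lambda')\le\max\{1,\Lambda\lambda_*/\lambda'\}\,\Delta(\lambda_*).\tag{10}$$
For $\lambda'\ge\Lambda\lambda_*$ this follows from monotonicity. Otherwise put $\theta=\lambda'/(\Lambda\lambda_*)$, and replace a prior $\mu$ by $\theta\mu+(1-\theta)\delta_{\bar x}$. This multiplies the variance and every $\operatorname{Cov}(X,f_k(X))$ by $\theta$, and decreases each $\bar f_k$ by a factor of at most $\Lambda$. Hence
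$$\Delta(\lambda_*)\ge\theta V(\mu)-\lambda_*\Lambda\theta^2W(\mu)=\theta\,[V(\mu)-\lambda'W(\mu)],$$
which proves (10).

Run the algorithm with $\lambda=3\Lambda\lambda_*/\varepsilon$. At each step, $e_l$ is uniform on at least half of all positions, so Lemma 3 gives $\mathbb E[8\eta\kappa_{e_l}]\le3/\lambda$. By (10),
$$\mathbb E\Delta(\lambda_{e_l})\le\big(1+\Lambda\lambda_*\,\mathbb E[8\eta\kappa_{e_l}]\big)\Delta(\lambda_*)\le(1+\varepsilon)\Delta(\lambda_*).$$
Now (9) bounds the risk by $(1+\varepsilon)\Delta(\lambda_*)+\lambda_*\cdot192\Lambda t/\varepsilon$, as required. ∎

### Proof of Theorem 2

Both $V$ and $W$ depend continuously on the atoms and weights of a prior. We can therefore choose simple priors $\mu_1,\mu_2$, weights $0<\theta_1\le\theta_2$ summing to one, and $\varepsilon'>0$ such that
$$\sum_a\theta_aV(\mu_a)>\Phi(t/100)-\frac\varepsilon2,\qquad\sum_a\theta_a(W(\mu_a)+\varepsilon')\le\frac t{90}.$$
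Note that $pn=2r/t$. For large $r$, Lemma 5 with $\rho_a=4\theta_apn$ gives patterns $B_a$. The numbers $b_a=\|B_a-\bar x_a\|_{\max}$ satisfy $b_1^2+b_2^2\le16r/90$.

Let $J=\lfloor1/\theta_1\rfloor$ and $n_1=\lfloor n\sqrt{\theta_1/J}\rfloor$. Then $Jn_1\le n$ and $n_1\le2\theta_1n$. Place $J$ disjoint blocks of size $n_1\times n_1$ along the diagonal. They cover a fraction $\theta_1+o(1)$ of the positions.

Sample independent $n\times n$ matrices $M^{(1)}$ and $M^{(2)}$ from $B_1$ and $B_2$. Let $M$ equal $M^{(1)}$ on the blocks and $M^{(2)}$ elsewhere. The indicator of the blocks has max-norm at most one, and its complement has max-norm at most two. So, for large $r$,
$$\|M\|_{\max}\le(1+b_1)+2(1+b_2)\le3+\sqrt{80r/90}\le\sqrt r .$$
Thus $M\in\mathcal S_{\max}$ always.

Put $n_2=n$. Then $n_a\le2\theta_an$, and so $2pn_a\beta(B_a)\le1$, for $a=1,2$. Each $|B_a|$ is polynomial in $r$. The other hypotheses of Lemma 6 therefore hold when $\delta$ is small and $r_0$ is large.

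For an entry in a block, condition on all data outside that block. Those data are independent of the block, and conditioning does not raise the degree. Lemma 6 bounds the mean squared error below by $V(\mu_1)-2/\sqrt{n_1}$.

For an entry outside the blocks, condition on the data inside them. The estimator becomes a polynomial in a subset of the observations of $M^{(2)}$, so its error is at least $V(\mu_2)-2/\sqrt n$. Averaging over positions proves the first bound.

For the second bound, we may assume $\Phi(0)>0$. Perturbing a maximizer in Lemma 1 gives a simple prior and $\varepsilon'>0$ with $V>\Phi(0)-\varepsilon/2$ and $W+\varepsilon'\le tV/16$. Lemma 5 with $\rho=2pn=4r/t$ gives a pattern of rank at most $1+r/2\le r$. Sample $M$ from it and apply Lemma 6. ∎

### Proof of Theorem 3

Parts (b) and (c) follow from Lemma 1 and Theorems 1 and 2.

For (a), fix $\delta\in(0,1)$ and let $s=\lceil r/\delta^2\rceil$. The best rank-$s$ approximation of $M\in\mathcal S$ has squared error at most $\|M\|_*^2/s\le\delta^2d_1d_2$. Matrices of rank at most $s$ and unit Frobenius norm have a $\delta$-net of size at most $(9/\delta)^{(d+1)s}$ [20, Lemma 3.1]. Discretizing the norm as well, we obtain a net $\mathcal N\subset\mathcal S$ of radius $O(\delta\sqrt{d_1d_2})$ with $\log|\mathcal N|\le C_\delta rd$.

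Let $\widehat M$ minimize $m^{-1}\sum_{e\in\Omega}|\mathbf e_{Y_e}-f(X_e)|^2$ over $X\in\mathcal N$. Up to a constant independent of $X$, the mean of this criterion is the average of $|f(X_e)-f(M_e)|^2$ over all positions. The sum has independent terms in $[0,2]$ and variance at most $4m$. By Bernstein's inequality and a union bound, the expected maximal deviation of the criterion from its mean is at most $C'_\delta(\sqrt t+t)$.

Since $f$ is uniformly continuous, the expected average of $|f(\widehat M_e)-f(M_e)|^2$ becomes arbitrarily small when we take first $\delta$ and then $t$ small. The inverse of $f$ is uniformly continuous on the compact set $f([-1,1])$, so the same holds for the risk. ∎

### Proof of Proposition 1

Take an even integer $g>b+1$. On $G=\mathbb F_2^g$, define
$$P(z)=\sum_{i=1}^g2^{-i}(-1)^{z_i},\qquad \widetilde P(z)=\sum_{i=1}^g2^{-i}(-1)^{\sum_{j\ne i}z_j}.$$
The function $P$ is injective. So is $\widetilde P$, because $z\mapsto(\sum_{j\ne i}z_j)_i$ is an involution for even $g$. Prescribe
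$$f(P(z))=\big(\tfrac13,\tfrac13,\tfrac13\big)+\tfrac16\widetilde P(z)\,(1,-1,0).$$
These are distinct points of the open triangle. Diffeomorphisms of the open triangle act transitively on finite ordered tuples of distinct points. Applying a suitable one to a line segment extends $f$ to a smooth embedded arc on $[-1,1]$.

Use the construction in the proof of Lemma 5 with this $P$. For the subgroups, take each coordinate axis $s=\lfloor\log_2(r/g)\rfloor$ times. Then $w(c)=s|c|$, where $|c|$ is the Hamming weight.

Here $\bar x=0$, and $\widehat P$ is supported on $|c|=1$. Also $q_c\le1$, and $q_c=0$ unless $|c|=g-1$. By (5),
$$\operatorname{rank}B=g2^s\le r,\qquad\beta(B)\le(2g/r)^{g-1}.$$
The size $|B|$ is polynomial in $r$. If $m\le r^bd$, then $pn\le2r^b$, so $2pn\beta(B)\le1$ for large $r$. Since $V=\sum_{i\le g}4^{-i}>5/16$, Lemma 6 gives the result. ∎
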